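\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\rad}{rad}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Fair Nets with Prescribed Marginals for Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary of a data set should meet demographic quotas, lie close to every data point, avoid near-duplicates, and give each item a prescribed chance of being chosen. We prove that these four requirements are always compatible. Let $x$ be any vector of inclusion probabilities consistent with the quotas, and let $\rho(s)$ be the radius of the smallest ball around $s$ whose probabilities sum to at least one. We compute in polynomial time a lottery with marginals exactly $x$ in which every outcome meets the quotas exactly, has a center within $(3+\eps)\rho(s)$ of every point $s$, and has no second center within $\Omega(\eps)\rho(c)$ of any center $c$. The constants do not depend on the metric, the number of groups or the size of the summary, and the factor $3$ is optimal. The theorem holds for the bases of any matroid and fails for every other family of equal-size summaries. It yields approximation algorithms for fair $k$-center, $k$-medoid and $k$-means with separated centers.
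\end{abstract}

\section{Introduction}\label{sec:intro}

Search engines, surveys and citizens' panels all let a few items stand for many, and the choice of these items can be unfair. \citet{kam} proposed to make this choice by $k$-center clustering under quotas: the summary must contain $k_{S_i}$ members of each demographic group $S_i$, and every data point should be close to the summary. Their problem is now well understood. It has a $3$-approximation algorithm \citep{chen}, even in linear time \citep{jones}, and a better factor is NP-hard to achieve \citep{thejaswi}.

Quotas and a small radius leave two things uncontrolled. The first is redundancy. Suppose that an image search must return three pictures of women among ten results. Three shots of the same scene satisfy this quota, and a fair $k$-center algorithm may return them, since it fills unused quota arbitrarily. \citet{kam} contrast their \emph{representative} summaries with the \emph{diverse} summaries of \citet{celis} and present the two as alternatives. The second is the treatment of individuals. A quota protects a group, but it gives no guarantee to any of its members. For that, the summary should be random, and each item $s$ should appear with a prescribed probability $x_s$. Prescribed probabilities also allow unbiased estimation from the summary, and they fix the expectation of every additive quality score.

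This paper shows that one never has to choose between these goals. The probabilities define a length scale $\rho(s)$ at each point: the radius at which we first expect to see one selected item. The most one could hope for is that the summary is a \emph{net} at this scale, with at least one center in every ball of somewhat larger radius and at most one in every ball of much smaller radius. Our main result is the following.
\begin{quote}
\emph{In every metric space, every vector of inclusion probabilities that is consistent with the quotas is an average of nets that meet the quotas exactly. Such nets can be found in polynomial time.}
\end{quote}
The covering factor is $3+\eps$, so separation costs almost nothing in the $k$-center objective. The separation constant is absolute but small, and we have not optimized it.

The difficulty is that exact quotas and exact marginals leave no slack. Standard rounding methods preserve both, but they control only a fixed laminar family of clusters, and close points in different clusters may be selected together. Discarding points near cluster boundaries violates the marginals. We instead round the vector $2x$, distributed unevenly over two copies of the data set. Mass that is removed from a boundary in one copy is placed in the other copy, so both copies acquire gaps and nothing is lost. The gaps make a local search possible. After it, the remaining conflicts form a matching, and matroid intersection resolves them.

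\medskip\noindent
\textbf{Outline of the paper~~}
Section~\ref{sec:def} defines fair nets and states the main theorem. Section~\ref{sec:alg} develops the algorithm, with complete proofs deferred to Appendix~\ref{app}. Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:appl} gives applications, and Section~\ref{sec:disc} lists open questions.

\medskip\noindent
\textbf{Notation~~}
For a vector $x$ and a set $X$ we write $x(X)=\sum_{v\in X}x_v$, and $\one_X$ is the indicator vector of $X$. In a graph, $\Gamma^i(X)$ is the set of vertices at distance at most $i$ from $X$, and $\Gamma=\Gamma^1$. In particular, $X\subseteq\Gamma(X)$. A vertex set is \emph{stable} if it contains no edge and \emph{closed} if no edge leaves it. The word \emph{independent} always refers to a matroid.

\section{Definition of Fair Summaries and Fair Nets}\label{sec:def}

Let $S$ be a finite set with a metric $d$, and let $B(s,r)=\{v\in S:d(s,v)\le r\}$. Let $M$ be a matroid on $S$ of rank $k\ge1$, given by an independence oracle. A \emph{fair summary} is a base of $M$. In the main example $S=S_1\dot\cup\cdots\dot\cup S_m$, and the bases are the sets $C$ with $|C\cap S_i|=k_{S_i}$ for all $i$. Lower and upper quotas with a fixed total, and centers that have to be included, also define matroids. All numerical input is rational.

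A \emph{lottery} is a list of sets, its \emph{outcomes}, with positive probabilities summing to one. Its \emph{marginals} are the numbers $\Pr[s\in C]$. The possible marginals of lotteries over fair summaries form the base polytope
\[
P(M)=\{x\ge0:\ x(S)=k,\ x(X)\le\rk(X)\text{ for all }X\subseteq S\}.
\]
For quotas, this is the set of $x\in[0,1]^S$ with $x(S_i)=k_{S_i}$ for all $i$. Given $x\in P(M)$, let
\[
\rho(s)=\min\{r\ge0:\ x(B(s,r))\ge1\}.
\]
The triangle inequality gives $|\rho(s)-\rho(s')|\le d(s,s')$. A set $C$ is an \emph{$(a,b)$-net} for $x$ if
\begin{align}
d(s,C)&\le a\,\rho(s)&&\text{for all }s\in S,\label{eq:cover}\\
d(c,c')&\ge b\,\rho(c)&&\text{for all distinct }c,c'\in C.\label{eq:pack}
\end{align}
A \emph{fair net} is a net that is a fair summary. Throughout, $\gamma=1/42000$.

\begin{theorem}\label{thm:main}
Given a metric $d$, a matroid $M$, a vector $x\in P(M)$ and $\eps\in(0,1]$, one can compute in deterministic polynomial time a lottery with marginals exactly $x$ all of whose outcomes are fair $(3+\eps,\gamma\eps)$-nets for $x$.
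\end{theorem}

For example, if the quotas are proportional to the group sizes, we may take $x_s=k/|S|$. Then all individuals have the same chance of being selected, and $\rho(s)$ is the neighborhood radius of \citet{jung}, that is, the radius of the smallest ball around $s$ that contains a $1/k$ fraction of the data.

Neither the factor $3$ nor the class of constraints can be improved, even if we drop \eqref{eq:pack} and ignore the running time.

\begin{lemma}\label{lem:tight}
\emph{(a)} There are an instance with two groups and a vector $x\in P(M)$ such that no fair summary satisfies \eqref{eq:cover} with $a<3$.

\emph{(b)} Let $\mathcal F$ be a nonempty family of $k$-subsets of $S$ that is not the family of bases of a matroid. For every $a$ there are a metric and a vector $x\in\operatorname{conv}\{\one_C:C\in\mathcal F\}$ such that every lottery over $\mathcal F$ with marginals $x$ has an outcome that violates \eqref{eq:cover}.
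\end{lemma}

\section{A Polynomial-time Rounding Algorithm}\label{sec:alg}

We join two points by an edge if they are too close to be selected together. We first treat graphs in which all neighborhoods have small mass, and we ask only for a stable base. We then add marginals and covering constraints, for graphs that have gaps in the right places. Finally, we reduce the general case to this one.

\subsection{Graphs with Light Neighborhoods}\label{sec:light}

Let $N$ be a matroid and $H$ a graph on a common ground set $L$. For $Z\subseteq L$ let
\[
f(Z)=\rk(L)-\rk(L\setminus Z),
\]
which is the least number of elements that a base has in $Z$. The \emph{deficiency} of an independent set $I$ is $\delta(I)=\rk(L)-|I|$.

Algorithm~\ref{alg:grow} halves the deficiency of a stable independent set, using only new elements from an allowed set $W$. If every useful element has a neighbor in $I$, then there are many such neighbors, because each of them blocks little mass. The algorithm removes them and recursively replaces about half of them by elements far away. The deficiency grows geometrically with the depth of the recursion, and this keeps the running time polynomial.

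\begin{algorithm}[t]
\caption{\textsc{Grow}$(I,W)$}\label{alg:grow}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a stable independent set $I$ with $\delta_0:=\delta(I)\ge1$; a set $W\subseteq L$
\STATE {\bfseries Output:} a stable independent set of deficiency at most $\delta_0/2$
\WHILE{$\delta(I)>\delta_0/2$}
\STATE set $X=W\setminus\spn(I)$
\IF{some $v\in X$ has no neighbor in $I$}
\STATE add $v$ to $I$
\ELSE
\STATE set $Y=I\cap\Gamma(X)$ and $J=\textsc{Grow}(I\setminus Y,\ W\setminus\Gamma^2(Y))$
\STATE extend $J$ by elements of $Y$ to a basis of $\spn(I)$, and replace $I$ by this basis
\ENDIF
\ENDWHILE
\RETURN $I$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grow}
Suppose that some $y\ge0$ satisfies $y(\Gamma^2(v))\le1/6$ for all $v\in L$ and $y(Z)\ge f(Z)$ for all $Z\subseteq L$. Then repeated calls of Algorithm~\ref{alg:grow} with $W=L$, starting from $I=\emptyset$, find a stable base in polynomial time.
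\end{lemma}

When the second condition fails, we can find a certificate of a special form.

\begin{lemma}\label{lem:dich}
Let $z\ge0$ satisfy $z(\Gamma^2(v))\le1/24$ for all $v\in L$. In polynomial time one can find either a stable base of $N$ or sets $\emptyset\ne T\subseteq Z\subseteq L$ such that
\begin{enumerate}
\item[(i)] the sets $\Gamma(t)$, $t\in T$, are pairwise disjoint subsets of $Z$;
\item[(ii)] $\rk((L\setminus Z)\cup T)=\rk(L\setminus Z)+|T|$;
\item[(iii)] $z(Z)\le|T|-1/4$.
\end{enumerate}
\end{lemma}

\subsection{Graphs with Cells and Islands}\label{sec:islands}

In this subsection, $M$ is a matroid of rank $k$ on a set $E$, $H$ is a graph on $E$, and $z\in P(M)$. We are given a family of pairwise disjoint closed sets, called \emph{cells}, and a second family of pairwise disjoint closed sets, called \emph{islands}. Each cell lies inside an island or is disjoint from all islands. (A cell and an island count as different objects even if they are equal as sets.) We assume that
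\begin{equation}\label{eq:struct}
\begin{gathered}
z(K)\le1\ \text{ for every cell }K,\qquad z(A)\ge1\ \text{ for every island }A,\\
z(\Gamma^2(v))\le1/25\ \text{ for every $v$ that lies in no cell.}
\end{gathered}
\end{equation}
A \emph{good set} is a stable base with at most one element in each cell and at least one in each island.

\begin{theorem}\label{thm:islands}
Under these assumptions, a lottery over good sets with marginals exactly $z$ can be computed in polynomial time.
\end{theorem}

By duality, it suffices to find for each weight vector $w$ a good set $C$ with $w(C)\ge w\cdot z$. We lower the weights on a set $Z$ given by Lemma~\ref{lem:dich}, recurse, and repair the result so that it has many elements in $Z$. This pattern is taken from work on weighted independent transversals \citep{abz,ghh}. The repair step is as follows.

\begin{lemma}\label{lem:repair}
Let $C^*$ be a base of maximum weight for a vector $h$. Let a family of \emph{targets} $U\subseteq E$ be given, each with an element $t_U\in C^*$ such that $\Gamma(t_U)\subseteq U$. Starting from any stable base $C$, one can obtain a stable base $C'$ that meets every target and has $h(C')\ge h(C)$. This takes at most $k$ exchanges, and each exchange inserts some $t_U$ at a time when the current base misses $U$.
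\end{lemma}

We write $C'=\textsc{Repair}(C,C^*,\text{targets})$. To handle cells and islands, we use the relaxation
\[
Q=\{y\in P(M):\ y(K)\le1\text{ for all cells }K,\ \ y(A)\ge1\text{ for all islands }A\}.
\]

\begin{lemma}\label{lem:dual}
For $w\in\mathbb Z^E$ one can compute in polynomial time a base $C^*$ with $\one_{C^*}\in Q$ and integers $\alpha_K,\beta_A\ge0$ such that
\begin{enumerate}
\item[(i)] $C^*$ is a base of maximum weight for $g=w-\sum_K\alpha_K\one_K+\sum_A\beta_A\one_A$;
\item[(ii)] $C^*$ has exactly one element in each cell with $\alpha_K>0$ and in each island with $\beta_A>0$;
\item[(iii)] no cell with $\alpha_K>0$ lies in an island with $\beta_A>0$.
\end{enumerate}
\end{lemma}

Define the \emph{blocks} to be the islands with $\beta_A>0$ and the cells outside these islands. Let $L$ be the set of elements in no block. Let $M_g$ be the matroid whose bases are the bases of $M$ of maximum $g$-weight, and let $\rk_g$ be its rank function. For $X\subseteq L$, let $\nu(X)$ be the largest size of an $M_g$-independent set that consists of elements of $X$ and at most one element of each block. By fact (F3) in Appendix~\ref{app}, the function $\nu(X)-\nu(\emptyset)$ is the rank function of a matroid $N$ on $L$, and
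\begin{equation}\label{eq:nu}
\nu(X)=\min_{\mathcal B}\Big(|\mathcal B|+\rk_g\big(X\cup\textstyle\bigcup\{\text{blocks not in }\mathcal B\}\big)\Big),
\end{equation}
where $\mathcal B$ ranges over all families of blocks. The point of this construction is that blocks are closed. Choosing one element in a block therefore never creates an edge, and only the conflicts in $L$ remain. Algorithm~\ref{alg:weighted} resolves these with Lemma~\ref{lem:dich}.

\begin{algorithm}[t]
\caption{\textsc{GoodSet}$(w)$}\label{alg:weighted}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $w\in\mathbb Z^E$
\STATE {\bfseries Output:} a good set $C$ with $w(C)\ge w\cdot z$
\STATE compute $C^*,\alpha,\beta,g$ by Lemma~\ref{lem:dual}; apply Lemma~\ref{lem:dich} to $N$, $H[L]$ and $z$
\IF{it returns a stable base $X$ of $N$}
\STATE let $C_1$ be a set attaining $\nu(X)$
\ELSE
\STATE let $T,Z$ be the sets it returns, and let $\mathcal B$ attain the minimum in \eqref{eq:nu} for $L\setminus Z$
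\STATE extend a set attaining $\nu((L\setminus Z)\cup T)$ to a base $C^{**}$ of $M_g$
\STATE set $C_0=\textsc{GoodSet}(w-\one_Z)$
\STATE set $C_1=\textsc{Repair}(C_0,\ C^{**},\ \mathcal B\cup\{\Gamma(t):t\in T\})$
\ENDIF
\RETURN $C_2=\textsc{Repair}(C_1,\ C^*,\ \text{all islands and all cells with }\alpha_K>0)$
\end{algorithmic}
\end{algorithm}

Each recursive call lowers the gap $\max_{y\in Q}w\cdot y-w\cdot z$ by at least $1/4$. After rescaling and rounding $w$, this gap is $O(k^2)$. We pay for the rounding error by first moving $z$ slightly towards the optimum of $Q$.

\subsection{Arbitrary Metric Spaces}\label{sec:general}

We return to the setting of Theorem~\ref{thm:main}. Let $G$ be the graph on $S$ in which distinct points $u,v$ are adjacent if
\[
d(u,v)<\gamma\eps\max\{\rho(u),\rho(v)\}.
\]
The stable sets of $G$ are the sets that satisfy \eqref{eq:pack} with $b=\gamma\eps$. Let $B^+(s)=B(s,(1+\eps/3)\rho(s))$. Scan the points in order of nondecreasing $\rho$, and keep $s$ if $B^+(s)$ is disjoint from $B^+(s')$ for all points $s'$ kept before. Call the kept points $s_1,\dots,s_q$, and let $F_j=B(s_j,\rho(s_j))$. With $\ell=6000$, we will verify that
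\begin{equation}\label{eq:graph}
x(\Gamma_G^\ell(v))\le1\ \text{ for all }v,\qquad x(F_j)\ge1\ \text{ for all }j,\qquad\text{the sets }\Gamma_G^\ell(F_j)\text{ are disjoint}.
\end{equation}

The graph $G$ may have no gaps at all. The next lemma creates them in two copies of $S$. To isolate a set, it empties one surrounding shell in the first copy and the next shell in the second copy. In each case the mass is moved to the other copy.

\begin{lemma}\label{lem:split}
Assume \eqref{eq:graph}. In polynomial time one can compute $z\in[0,1]^{S\times\{1,2\}}$ with $z_{(v,1)}+z_{(v,2)}=2x_v$ for all $v$, together with cells and islands, such that the following holds. Let $E$ be the support of $z$, and let $H$ be the graph on $E$ that joins $(u,i)$ and $(v,i)$ whenever $u$ and $v$ have distance $1$ or $2$ in $G$. The cells and islands satisfy the requirements of Section~\ref{sec:islands}, including \eqref{eq:struct}. For each $j$ and each $i\in\{1,2\}$ there is an island $A_{j,i}\subseteq\Gamma_G^{\ell-1}(F_j)\times\{i\}$.
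\end{lemma}

Let $\widetilde M$ be the matroid on $E$ in which the rank of a set is the $M$-rank of its projection to $S$. Let $\widehat M$ be the union of $\widetilde M$ with itself. In the case of quotas, a base of $\widehat M$ is simply a subset of $E$ that meets the doubled quotas. Algorithm~\ref{alg:main} first chooses a base of $\widehat M$ and then keeps half of it.

\begin{algorithm}[t]
\caption{A lottery over fair nets}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} metric $d$; matroid $M$; $x\in P(M)$; $\eps\in(0,1]$
\STATE {\bfseries Output:} a lottery over fair $(3+\eps,\gamma\eps)$-nets with marginals $x$
\STATE construct $G$ and $F_1,\dots,F_q$, and apply Lemma~\ref{lem:split}
\STATE apply Theorem~\ref{thm:islands} to $\widehat M$, $H$ and $z$
\FOR{each outcome $\widehat C$}
\STATE pair $(u,1),(v,2)\in\widehat C$ whenever $u$ and $v$ are equal or adjacent in $G$
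\STATE for each $j$, pick $a_{j,i}\in\widehat C\cap A_{j,i}$ for $i=1,2$; if both are unpaired, pair them
\STATE write $\frac12\one_{\widehat C}$ as a lottery over bases of $\widetilde M$ with exactly one element of each pair
\ENDFOR
\RETURN the compound lottery, projected to $S$
\end{algorithmic}
\end{algorithm}

The pairs in Line~6 are disjoint, because two partners of the same element would be adjacent in $H$. This makes Line~8 possible. Keeping exactly one element of each pair removes all conflicts and leaves a center near each $F_j$.

\section{Related Work}\label{sec:related}

\textbf{Representative summaries~~}
Besides the work on fair $k$-center cited in Section~\ref{sec:intro}, rounding schemes with guarantees for individual points appear in \citet{charikarli} and \citet{harris}. Without separation, Theorem~\ref{thm:main} follows from a standard method used there: choose disjoint balls greedily and apply dependent rounding or matroid intersection. Our choice of the sets $F_j$ is this filtering step.

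\medskip\noindent
\textbf{Diverse summaries~~}
\citet{celis} measure diversity by a determinant. We measure it by the minimum pairwise distance, as do \citet{moumoulidou}, who approximate the best such distance under $m$ quotas within $3m-1$. \citet{addanki} improve the factor to $m+1$, and \citet{adriaens} obtain $O(m/\sqrt{\log m})$ when $k\le m$. \citet{addanki} also introduce the packing constraints that we use in Section~\ref{sec:appl}; their rounding meets the quotas in expectation or approximately. Constant factors with exact quotas are achieved by \citet{mahabadi} and \citet{ansari} in time polynomial for fixed $m$, and by \citet{mestre} in time polynomial for $k=O(\log|S|)$. Their constants, $6$, $4$ and $4$, are far better than ours. These results concern separation at a single scale. Theorem~\ref{thm:main} works at the local scale $\rho$, for any matroid, and also guarantees covering and exact marginals.

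\medskip\noindent
\textbf{Prescribed inclusion probabilities~~}
Lotteries that respect quotas and equalize individual chances are used to select citizens' assemblies \citep{flanigan}. Survey statisticians have designed well-spread samples with given inclusion probabilities \citep{stevens}, also under balancing constraints \citep{grafstrom}. We know of no earlier design that guarantees both \eqref{eq:cover} and \eqref{eq:pack} for every sample in an arbitrary metric space.

\medskip\noindent
\textbf{Independent transversals~~}
Stable sets with one vertex from each class are the subject of the theorems of \citet{haxell} and \citet{ah}. \citet{abz} prove a weighted version for classes of size at least twice the maximum degree, and \citet{ghh} give algorithms for it under slightly stronger assumptions. Algorithm~\ref{alg:weighted} follows their scheme of lowering weights and repairing. Algorithm~\ref{alg:grow} is related to the local searches with geometrically growing layers of \citet{aks} and \citet{drz}. The weighted results do not apply directly here, because neighborhoods may have mass arbitrarily close to one and because we also have covering constraints. The passage from weights to lotteries follows \citet{carr}.

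\section{Applications}\label{sec:appl}

Let $\rad(C)=\max_{s\in S}d(s,C)$, and let $\sep(C)$ be the minimum distance between distinct elements of $C$. Given radii $R_s\in[0,\infty]$ and a distance $D\ge0$, call a fair summary $C$ \emph{admissible} if $d(s,C)\le R_s$ for all $s$ and $\sep(C)\ge D$. Call it \emph{nearly admissible} if $d(s,C)\le(3+\eps)R_s$ for all $s$ and $\sep(C)\ge\gamma\eps D/8$.

\begin{corollary}\label{cor:opt}
Suppose that an admissible summary exists. The following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] Given linear constraints on the marginals that some lottery over admissible summaries satisfies, a lottery over nearly admissible summaries that satisfies them exactly.
\item[(b)] Given scores $w\in\mathbb Q^S$, a nearly admissible summary whose total score is at least that of every admissible summary.
\item[(c)] For a fixed integer $p\ge1$, a nearly admissible summary whose cost $\sum_s d(s,C)^p$ is at most $(12/(\gamma\eps))^p$ times that of every admissible summary.
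\end{enumerate}
\end{corollary}

Part (a) covers lower bounds on individual chances, as well as expected quotas for any number of further, overlapping attributes. Part (c) covers fair $k$-medoid and fair $k$-means with separated centers. Moreover, the best radius and the best separation can always be approached by the same summary, even if they are attained by very different ones.

\begin{corollary}\label{cor:both}
Let $k\ge2$. Let $R^*$ be the minimum of $\rad$ and $D^*$ the maximum of $\sep$ over all fair summaries. In polynomial time one can find a fair summary $C$ with
\[
\rad(C)\le(3+\eps)R^*\qquad\text{and}\qquad\sep(C)\ge\min\{\gamma/40,\ \eps/12\}\,D^*.
\]
For exact quotas this takes $O(k|S|)+\operatorname{poly}(k)$ arithmetic operations and evaluations of $d$.
\end{corollary}

\section{Discussion}\label{sec:disc}

We have shown that group quotas, individual selection probabilities, representativeness and diversity can be achieved together in every metric space. The first two hold exactly, and the last two hold up to absolute constants. The result is theoretical: the constant $\gamma$ is too small to be informative in practice, and the algorithm uses the ellipsoid method. It would be valuable to determine the best separation constant, and to decide whether it must vanish as the covering factor tends to $3$. We also do not know whether a fair net with prescribed marginals can be sampled in time close to $k|S|$.

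\begin{thebibliography}{99}\small

\bibitem[Addanki et~al.(2022)]{addanki}
R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou. Improved approximation and scalability for fair max-min diversification. In \emph{ICDT}, 2022.

\bibitem[Adriaens and Tatti(2025)]{adriaens}
F.~Adriaens and N.~Tatti. Fair diversity maximization with few representatives. In \emph{KDD}, 2025.

\bibitem[Aharoni et~al.(2007)]{abz}
R.~Aharoni, E.~Berger, and R.~Ziv. Independent systems of representatives in weighted graphs. \emph{Combinatorica}, 27, 2007.

\bibitem[Aharoni and Haxell(2000)]{ah}
R.~Aharoni and P.~Haxell. Hall's theorem for hypergraphs. \emph{Journal of Graph Theory}, 35, 2000.

\bibitem[Annamalai et~al.(2017)]{aks}
C.~Annamalai, C.~Kalaitzis, and O.~Svensson. Combinatorial algorithm for restricted max-min fair allocation. \emph{ACM Transactions on Algorithms}, 13, 2017.

\bibitem[Ansari et~al.(2026)]{ansari}
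M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh. Fair diversity maximization via local search. arXiv:2610.04404, 2026.

\bibitem[Carr and Vempala(2002)]{carr}
R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 20, 2002.

\bibitem[Celis et~al.(2018)]{celis}
L.~E. Celis, V.~Keswani, D.~Straszak, A.~Deshpande, T.~Kathuria, and N.~K. Vishnoi. Fair and diverse DPP-based data summarization. In \emph{ICML}, 2018.

\bibitem[Charikar and Li(2012)]{charikarli}
M.~Charikar and S.~Li. A dependent LP-rounding approach for the $k$-median problem. In \emph{ICALP}, 2012.

\bibitem[Chen et~al.(2016)]{chen}
D.~Z. Chen, J.~Li, H.~Liang, and H.~Wang. Matroid and knapsack center problems. \emph{Algorithmica}, 75, 2016.

\bibitem[Davies et~al.(2020)]{drz}
S.~Davies, T.~Rothvoss, and Y.~Zhang. A tale of Santa Claus, hypergraphs and matroids. In \emph{SODA}, 2020.

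\bibitem[Flanigan et~al.(2021)]{flanigan}
B.~Flanigan, P.~G\"olz, A.~Gupta, B.~Hennig, and A.~D. Procaccia. Fair algorithms for selecting citizens' assemblies. \emph{Nature}, 596, 2021.

\bibitem[Gelfand et~al.(1987)]{ggms}
I.~M. Gelfand, R.~M. Goresky, R.~D. MacPherson, and V.~V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Advances in Mathematics}, 63, 1987.

\bibitem[Graf et~al.(2022)]{ghh}
A.~Graf, D.~G. Harris, and P.~Haxell. Algorithms for weighted independent transversals and strong colouring. \emph{ACM Transactions on Algorithms}, 18, 2022.

\bibitem[Grafstr\"om and Till\'e(2013)]{grafstrom}
A.~Grafstr\"om and Y.~Till\'e. Doubly balanced spatial sampling with spreading and restitution of auxiliary totals. \emph{Environmetrics}, 24, 2013.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

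\bibitem[Harris et~al.(2019)]{harris}
D.~G. Harris, S.~Li, T.~Pensyl, A.~Srinivasan, and K.~Trinh. Approximation algorithms for stochastic clustering. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Haxell(1995)]{haxell}
P.~Haxell. A condition for matchability in hypergraphs. \emph{Graphs and Combinatorics}, 11, 1995.

\bibitem[Jones et~al.(2020)]{jones}
M.~Jones, H.~L. Nguyen, and T.~Nguyen. Fair $k$-centers via maximum matching. In \emph{ICML}, 2020.

\bibitem[Jung et~al.(2020)]{jung}
C.~Jung, S.~Kannan, and N.~Lutz. Service in your neighborhood: Fairness in center location. In \emph{FORC}, 2020.

\bibitem[Kleindessner et~al.(2019)]{kam}
M.~Kleindessner, P.~Awasthi, and J.~Morgenstern. Fair $k$-center clustering for data summarization. In \emph{ICML}, 2019.

\bibitem[Mahabadi et~al.(2026)]{mahabadi}
S.~Mahabadi, S.~Narayanan, and V.~Sivashankar. Local search for fair max-min diversification. arXiv:2609.36513, 2026.

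\bibitem[Mestre et~al.(2026)]{mestre}
J.~Mestre, L.~K. Trinh, and A.~Wirth. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.

\bibitem[Moumoulidou et~al.(2021)]{moumoulidou}
Z.~Moumoulidou, A.~McGregor, and A.~Meliou. Diverse data selection under fairness constraints. In \emph{ICDT}, 2021.

\bibitem[Schrijver(2003)]{schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Stevens and Olsen(2004)]{stevens}
D.~L. Stevens and A.~R. Olsen. Spatially balanced sampling of natural resources. \emph{Journal of the American Statistical Association}, 99, 2004.

\bibitem[Thejaswi(2026)]{thejaswi}
S.~Thejaswi. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}\label{app}

We use the following standard facts \citep{schrijver,gls}.
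\begin{enumerate}
\item[(F1)] A base has maximum weight if and only if no single exchange increases its weight. The bases of maximum weight are the bases of a matroid, whose independence oracle is given by the greedy algorithm. For bases $C,C^*$ and $t\in C^*\setminus C$, there is $s\in C\setminus C^*$ such that $C-s+t$ and $C^*-t+s$ are bases.
\item[(F2)] The polytope obtained from $P(M)$ by imposing integer lower and upper bounds on the sums over the sets of a laminar family is integral. (A vertex is determined by constraints from a chain and from a laminar family, and the incidence matrix of two laminar families is totally unimodular.) In polynomial time one can find an optimal vertex and write a rational point as a convex combination of vertices.
\item[(F3)] If $\phi$ maps the ground set of a matroid to another set, then the images of the independent sets form a matroid. The rank of $U$ in it is $\min_{V\subseteq U}(|U\setminus V|+\rk(\phi^{-1}(V)))$. Matroid intersection computes this rank, an independent set attaining it and a minimizer. In Section~\ref{sec:islands}, $N$ is obtained by mapping each block to one element and then contracting these elements. Formula \eqref{eq:nu} follows because adding an element with a single preimage to $V$ never increases the expression.
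\item[(F4)] The union of a matroid with itself is a matroid with a polynomial-time independence oracle. Its independence polytope is $\{z\in[0,1]^E:z(X)\le2\rk(X)\text{ for all }X\}$.
\item[(F5)] Submodular functions can be minimized in polynomial time. Linear programs whose inequalities have polynomial size can be solved, or found infeasible, in polynomial time given a separation oracle.
\end{enumerate}

\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:tight}:}

\smallskip
(a) The first group has four points, quota $2$ and $x=1/2$ at each point. The second group has quota $0$. It contains one point for each pair of points of the first group, joined to both by edges of length $1$. Distances are shortest-path distances, so $\rho=1$ on the second group. Every fair summary misses a pair, and the point of that pair is at distance $3$ from the summary.

(b) By \citet{ggms}, a nonempty family of $k$-sets is the family of bases of a matroid if the endpoints of every edge of its convex hull differ by a single exchange. So some edge has endpoints $C,C'\in\mathcal F$ with two distinct elements $u,v\in C\setminus C'$. Let $x$ be its midpoint. The only lottery over $\mathcal F$ with marginals $x$ has outcomes $C$ and $C'$. Let $d(u,v)=\eta<1$, and let all other distances be $1$. Then $\rho(u)=\eta$ and $d(u,C')=1$, which violates \eqref{eq:cover} for small $\eta$.\hfill$\square$

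\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:grow}:}

\smallskip
Let $r=\rk(L)$. We prove the following by downward induction on $\delta_0\in\{1,\dots,r\}$.
\begin{quote}
Let $I_0$ be stable and independent with $\delta(I_0)=\delta_0$, and let $y(L\setminus W)\le\delta_0/4$. Then \textsc{Grow}$(I_0,W)$ returns a stable independent set $I\subseteq I_0\cup W$ with $\spn(I_0)\subseteq\spn(I)$ and $\delta(I)\le\delta_0/2$. The total number of calls is at most $2(r/\delta_0)^2$.
\end{quote}
Line~6 keeps $I$ stable, independent and inside $I_0\cup W$, and it enlarges the span. Consider an execution of Lines~8 and~9, and let $e=\delta(I)>\delta_0/2$.

\emph{The recursive call satisfies the hypothesis.} Since $f(L\setminus\spn(I))=e$, we have
\[
y(X)\ge e-y(L\setminus W)>\delta_0/4.
\]
Every element of $X$ has a neighbor in $I$, so $X\subseteq\Gamma(Y)$. Hence $|Y|\ge6y(X)>3\delta_0/2$. The recursive call therefore has deficiency $\delta'=e+|Y|>2\delta_0$. Its allowed set $W'=W\setminus\Gamma^2(Y)$ satisfies
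\[
y(L\setminus W')\le\frac{\delta_0}{4}+\frac{|Y|}{6}\le\Big(\frac e4+\frac{|Y|}{12}\Big)+\frac{|Y|}{6}=\frac{\delta'}{4}.
\]

\emph{Line~9 is valid.} Because $X\subseteq\Gamma^2(Y)$, we have $W'\subseteq\spn(I)$. By induction, $J\subseteq(I\setminus Y)\cup W'$ and $J$ spans $I\setminus Y$. So $\spn(J\cup Y)=\spn(I)$, and $J$ extends to a basis $J\cup Y'$ of $\spn(I)$ with $Y'\subseteq Y$. This basis lies in $I_0\cup W$. It is stable because no element of $I\setminus Y$ or of $W'$ has a neighbor in $Y$.

\emph{The number of calls.} Consider the quantity $\Phi=\delta(I)+|I\cap\Gamma(W\setminus\spn(I))|$. Line~6 does not increase it. At Line~8 it equals $\delta'$. The set $J$ misses $\Gamma(X)$: this holds for $I\setminus Y$ by the definition of $Y$, and for $W'$ because $\Gamma(X)\subseteq\Gamma^2(Y)$. Line~9 does not change the span, so afterwards
\[
\Phi\le e+|Y'|=\delta(J)\le\delta'/2.
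\]
Thus the deficiencies of successive recursive calls at least halve, and all of them exceed $2\delta_0$. In particular there are finitely many, and the $i$-th from the end exceeds $2^i\delta_0$. Line~6 runs at most $\delta_0$ times, so the loop ends. The total number of calls is at most
\[
1+\sum_{i\ge1}2\Big(\frac{r}{2^i\delta_0}\Big)^2\le2\Big(\frac r{\delta_0}\Big)^2.
\]
This completes the induction. The hypothesis on $W$ always holds for $W=L$, so $O(\log(r+1))$ successive calls reduce the deficiency to $0$.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:dich}:}

\smallskip
Minimize the submodular function $4z(Z)-f(Z)$. If the minimum is nonnegative, Lemma~\ref{lem:grow} with $y=4z$ gives a stable base. Otherwise we have a set $Z$ with
\begin{equation}\label{eq:cheap}
4z(Z)<f(Z).
\end{equation}
Greedily choose a maximal set $T\subseteq Z$ that satisfies (ii) and whose elements have pairwise distance at least $3$ in $H$. It is nonempty because $f(Z)>0$.

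If $z(Z)\le|T|/2$, return $T$ and $Z\cup\Gamma(T)$. Property (i) is clear. By submodularity of the rank, (ii) persists when $Z$ is enlarged. The mass of the enlarged set is at most $(1/2+1/24)|T|\le|T|-1/4$.

Otherwise $|T|<2z(Z)<f(Z)/2$. Let $Z'=Z\cap\Gamma^2(T)$. By maximality of $T$, every element of $Z\setminus Z'$ is spanned by $(L\setminus Z)\cup T$. Therefore
\[
f(Z')\ge f(Z)-|T|>|T|\ge24z(Z').
\]
So $Z'$ satisfies \eqref{eq:cheap}. It is a proper subset of $Z$, since $z(Z')\le|T|/24<z(Z)$. We replace $Z$ by $Z'$ and repeat, which can happen at most $|L|$ times.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:repair}:}

\smallskip
Suppose that $C$ misses a target $U$. Then $t_U\in C^*\setminus C$. By (F1) there is $s\in C\setminus C^*$ such that $C-s+t_U$ and $C^*-t_U+s$ are bases. Optimality of $C^*$ gives $h(s)\le h(t_U)$. The base $C-s+t_U$ is stable because $C$ misses $\Gamma(t_U)$. Each such exchange increases $|C\cap C^*|$, so there are at most $k$ of them.\hfill$\square$

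\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:dual}:}

\smallskip
The polytope $Q$ contains $z$ and is integral by (F2). Let $\one_{C^*}$ be an optimal vertex for $w$. By linear programming duality,
\[
w(C^*)=\min_{\alpha,\beta\ge0}\Big(\max_{C\text{ base}}g(C)+\sum_K\alpha_K-\sum_A\beta_A\Big).
\]
A minimizer can be computed by (F5), with the greedy algorithm as separation oracle. Complementary slackness gives (i) and (ii).

We now make the multipliers integral. For a cell $K$, let $b_K=\beta_A$ if $K$ lies in the island $A$, and let $b_K=0$ if it lies in no island. Replace each $\beta_A$ by $\lfloor\beta_A\rfloor$ and each $\alpha_K$ by $\lfloor b_K\rfloor-\lfloor b_K-\alpha_K\rfloor$. The multipliers remain nonnegative, and zero multipliers remain zero, so (ii) persists. Since $w$ is integral, $g$ is replaced by $\lfloor g\rfloor$. This preserves all weak inequalities between coordinates, so (i) persists by (F1).

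Finally, suppose that $K\subseteq A$ and $\alpha_K,\beta_A>0$. Subtract $\min\{\alpha_K,\beta_A\}$ from both. This lowers $g$ on $A\setminus K$ and changes no other coordinate. By (ii), $C^*$ misses $A\setminus K$, so (i) and (ii) persist. Doing this once for each cell gives (iii).\hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm:islands}:}

\smallskip
Let $\Delta(w)=\max_{y\in Q}w\cdot y-w\cdot z$, which is nonnegative since $z\in Q$.

\medskip\noindent
\emph{1. Algorithm~\ref{alg:weighted} returns a good set of weight at least $w\cdot z$, and its recursion depth is at most $4\Delta(w)$. This holds even if $1/25$ is replaced by $1/24$ in \eqref{eq:struct}.}

By Lemma~\ref{lem:dual}(i) and (ii),
\begin{equation}\label{eq:opt}
\max_{y\in Q}w\cdot y=g(C^*)+\sum_K\alpha_K-\sum_A\beta_A.
\end{equation}
The blocks are disjoint and closed, and every cell lies in a block. So $L$ is closed and meets no cell, and Lemma~\ref{lem:dich} applies. The base $C^*$ has at most one element in each block, so $\nu(L)=k$.

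We first examine the repair in Line~11, which uses $h=g$. Every target is closed and meets $C^*$, so Lemma~\ref{lem:repair} applies. If $t_U$ lies in a block, then $U$ contains that block; for cells with $\alpha_K>0$ this uses Lemma~\ref{lem:dual}(iii). Consequently:
\begin{equation}\label{eq:enter}
\text{during a repair, an element enters a block only when the current base misses that block.}
\end{equation}
In particular, if $C_1$ is a stable base with at most one element per cell, then $C_2$ is good, $g(C_2)\ge g(C_1)$, and
\begin{equation}\label{eq:final}
w(C_2)=g(C_2)+\sum_K\alpha_K-\sum_A\beta_A|C_2\cap A|.
\end{equation}

\emph{First case: Lemma~\ref{lem:dich} returns a stable base $X$.} Then $\nu(X)=\nu(L)=k$, so $C_1$ is a base of $M_g$ with at most one element per block. It is stable because $X$ is stable and blocks are closed. By \eqref{eq:enter}, $C_2$ has exactly one element in each island with $\beta_A>0$. Now \eqref{eq:opt} and \eqref{eq:final} give $w(C_2)=\max_{y\in Q}w\cdot y\ge w\cdot z$.

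\emph{Second case: it returns $T$ and $Z$.} Let $Y=Z\cup\bigcup\mathcal B$. Let $I$ be the set attaining $\nu((L\setminus Z)\cup T)$ in Line~8. By Lemma~\ref{lem:dich}(ii) and the choice of $\mathcal B$,
\[
|I|=|T|+|\mathcal B|+\rk_g(E\setminus Y).
\]
The set $I$ has at most $|T|$ elements in $Z$, at most one in each block of $\mathcal B$, and at most $\rk_g(E\setminus Y)$ outside $Y$. So all these bounds are attained. It follows that $C^{**}$ contains $T$, meets every block of $\mathcal B$, and has the fewest elements in $Y$ among all bases of $M_g$.

We claim that $C^{**}$ has maximum weight for $g'=g-\one_Y$. Otherwise, by (F1), there is a base $C^{**}-u+v$ with $g'(v)>g'(u)$. We have $g(v)\le g(u)$, and $g$ is integral. This forces $g(v)=g(u)$, $u\in Y$ and $v\notin Y$. Then $C^{**}-u+v$ is a base of $M_g$ with fewer elements in $Y$, a contradiction.

Let $w'=w-\one_Z$. Define $\alpha',\beta'$ from $\alpha,\beta$ by increasing $\alpha_K$ by one for each cell in $\mathcal B$ and decreasing $\beta_A$ by one for each island in $\mathcal B$. These multipliers are nonnegative, and
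\[
w'=g'+\sum_K\alpha'_K\one_K-\sum_A\beta'_A\one_A.
\]
Also $g'(C^{**})\le g(C^*)-|T|-|\mathcal B|$. For every $y\in Q$ we get
\[
w'\cdot y\le g'(C^{**})+\sum_K\alpha'_K-\sum_A\beta'_A\le g(C^*)+\sum_K\alpha_K-\sum_A\beta_A-|T|.
\]
With \eqref{eq:opt} and Lemma~\ref{lem:dich}(iii), this gives
\[
0\le\Delta(w')\le\Delta(w)-|T|+z(Z)\le\Delta(w)-1/4.
\]
This bounds the recursion depth. By induction, $C_0$ is good and $w'(C_0)\ge w'\cdot z$.

Lemma~\ref{lem:repair} applies in Line~10 with $h=g'$. Property \eqref{eq:enter} holds for this repair too, since its targets are blocks or subsets of $L$. So $C_1$ is a stable base with at most one element per cell. It meets all the targets, which are disjoint subsets of $Y$.

Let $n_A=|C_2\cap A|$ for an island with $\beta_A>0$. Since $C_0$ meets $A$, \eqref{eq:enter} gives $n_A\le|C_0\cap A|$. If $A\in\mathcal B$, then $C_1$ meets $A$, and so also $n_A\le|C_1\cap A|$. Writing $\kappa$ for the number of cells in $\mathcal B$, we obtain
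\[
g(C_2)\ge g(C_1)=g'(C_1)+|C_1\cap Y|\ge g'(C_0)+|T|+\kappa+\sum_{\text{islands }A\in\mathcal B}n_A.
\]
Substituting this into \eqref{eq:final} yields
\begin{align*}
w(C_2)&\ge g'(C_0)+|T|+\sum_K\alpha'_K-\sum_A\beta'_An_A\\
&\ge g'(C_0)+|T|+\sum_K\alpha'_K|C_0\cap K|-\sum_A\beta'_A|C_0\cap A|\\
&=w'(C_0)+|T|\ \ge\ w\cdot z-z(Z)+|T|\ \ge\ w\cdot z.
\end{align*}

\medskip\noindent
\emph{2. For every rational $w$, a good set $C$ with $w(C)\ge w\cdot z$ can be found in polynomial time.}

If $\Delta(w)=0$, scale $w$ to an integer vector and apply Step~1. Otherwise scale $w$ so that $\Delta(w)=600k^2$. Let $y^*$ maximize $w$ over $Q$, and put
\[
\lambda=\frac1{600k},\qquad\bar z=(1-\lambda)z+\lambda y^*,\qquad\bar w=\lfloor w\rfloor.
\]
Then $\bar z\in Q$, and $\bar z(\Gamma^2(v))\le1/25+\lambda k=1/24$ for every $v$ outside the cells. Moreover,
\[
\bar w\cdot\bar z\ge w\cdot\bar z-k=w\cdot z+\lambda\Delta(w)-k=w\cdot z.
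\]
Since $\bar w\le w$, we have $\max_{y\in Q}\bar w\cdot y-\bar w\cdot\bar z\le600k^2$. Step~1, applied to $\bar w$ and $\bar z$, thus runs in polynomial time. It returns a good set with $w(C)\ge\bar w(C)\ge\bar w\cdot\bar z\ge w\cdot z$.

\medskip\noindent
\emph{3. The lottery.}

Consider the system of inequalities $w(C)\le w\cdot z-1$, one for each good set $C$, in unrestricted variables $w$. Step~2 finds a violated inequality for every $w$. The ellipsoid method therefore produces polynomially many good sets whose inequalities are already infeasible. No hyperplane strictly separates $z$ from their indicator vectors, so $z$ is a convex combination of them. The coefficients are found by linear programming.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Lemma~\ref{lem:split}:}

\smallskip
Distances and neighborhoods refer to $G$ unless stated otherwise. For $X\subseteq S$, call $X'=\Gamma^2(X)\setminus X$ the \emph{inner shell} of $X$ and $X''=\Gamma^4(X)\setminus\Gamma^2(X)$ its \emph{outer shell}.

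\medskip\noindent
\emph{1. Regions around heavy points.} Call $v$ \emph{heavy} if $x(\Gamma^4(v))>1/50$. Form an auxiliary graph on the heavy points by joining two of them if their distance is at most $60$. Call its components \emph{clusters}.

Suppose that a shortest path in the auxiliary graph has vertices $v_0,\dots,v_{98}$. Then the $50$ points $v_0,v_2,\dots,v_{98}$ have pairwise distance greater than $60$. Their sets $\Gamma^4(v_i)$ are disjoint, have total mass greater than $1$, and lie in $\Gamma^{2944}(v_{49})$. This contradicts \eqref{eq:graph}. So any two points of a cluster $V$ have distance at most $97\cdot60=5820$. By \eqref{eq:graph} again, $x(\Gamma^{28}(V))\le1$.

Since $x(\Gamma^4(V))>1/50$ and $2^6>50$, there is $t\in\{4,8,\dots,24\}$ with $x(\Gamma^{t+4}(V))\le2x(\Gamma^t(V))$. Call $I=\Gamma^t(V)$ a \emph{core} and $\Gamma^4(I)=I\cup I'\cup I''$ its \emph{region}. Then
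\begin{equation}\label{eq:shell}
x(I')+x(I'')\le x(I)\qquad\text{and}\qquad x(I)>0.
\end{equation}
Every region has mass at most $1$, and any two of its points have distance at most $5876$. Different regions have distance at least $61-56=5$.

\medskip\noindent
\emph{2. Enlarging the sets $F_j$.} Let $D_j$ be the union of $F_j$ and all regions at distance at most $4$ from $F_j$. Every other region has distance at least $5$ from $D_j$. Hence the shells of $D_j$ meet no region. Also $\Gamma^4(D_j)\subseteq\Gamma^{5884}(F_j)\subseteq\Gamma^{\ell-1}(F_j)$, so the sets $\Gamma^4(D_j)$ are pairwise disjoint.

\medskip\noindent
\emph{3. The vector $z$.} By Steps~1 and~2, the cores, their shells and the shells of the sets $D_j$ are pairwise disjoint. Define
\[
\sigma_v=\begin{cases}
-1&\text{if $v$ lies in the inner shell of a core or of some $D_j$,}\\
+1&\text{if $v$ lies in the outer shell of a core or of some $D_j$,}\\
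(x(I')-x(I''))/x(I)&\text{if $v$ lies in the core $I$,}\\
0&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:shell}, $|\sigma_v|\le1$. Put
\[
z_{(v,1)}=(1+\sigma_v)x_v,\qquad z_{(v,2)}=(1-\sigma_v)x_v.
\]
The sum of $\sigma_vx_v$ over any region is zero. The same holds for $D_j$, which consists of whole regions and of points with $\sigma_v=0$. Thus, if $X$ is a region or one of the sets $D_j$, then
\begin{equation}\label{eq:balance}
z(X\times\{1\})=z(X\times\{2\})=x(X).
\end{equation}

\medskip\noindent
\emph{4. Cells and islands.} If $X$ is a core or one of the sets $D_j$, let
\[
X^{(1)}=E\cap(X\times\{1\}),\qquad X^{(2)}=E\cap(\Gamma^2(X)\times\{2\}).
\]
Both sets are closed in $H$, because $E$ contains no element of $X'\times\{1\}$ or of $X''\times\{2\}$. The cells are the nonempty sets $I^{(i)}$ for cores $I$, and the islands are $A_{j,i}=D_j^{(i)}$.

The cells are pairwise disjoint, and so are the islands. Each region lies in some $D_j$ or misses all sets $\Gamma^4(D_j)$. So each cell lies in an island or misses all islands. A cell is contained in one copy of a region, and $A_{j,i}$ contains all the mass of $D_j\times\{i\}$. By \eqref{eq:balance}, cells have mass at most $1$ and islands have mass at least $x(F_j)\ge1$.

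If $(v,i)\in E$ lies in no cell, then $v$ lies in no core and is not heavy. Therefore
\[
z(\Gamma_H^2((v,i)))\le2x(\Gamma^4(v))\le1/25.
\]
This proves \eqref{eq:struct}, which in turn implies that every coordinate of $z$ is at most $1$.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}:}

\smallskip\noindent
\emph{1. Condition \eqref{eq:graph} holds.} Let $\theta=\gamma\eps$, so that $\theta\ell=\eps/7$. If $uv$ is an edge of $G$, then $d(u,v)\le\theta(\rho(u)+d(u,v))$, and so $d(u,v)\le\frac{\theta}{1-\theta}\rho(u)$. Along a path $v_0,v_1,\dots$ we have $\rho(v_i)\le\rho(v_0)+d(v_0,v_i)$. The right-hand side therefore grows by a factor of at most $1/(1-\theta)$ per step. For $u\in\Gamma_G^\ell(v)$ this gives
\begin{equation}\label{eq:path}
d(v,u)\le\big((1-\theta)^{-\ell}-1\big)\rho(v)\le\frac{\theta\ell}{1-\theta\ell}\,\rho(v)\le\frac\eps6\,\rho(v).
\end{equation}
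If $\rho(v)>0$, the definition of $\rho$ now gives $x(\Gamma_G^\ell(v))<1$. If $\rho(v)=0$, then $\Gamma_G^\ell(v)=\{v\}$ and $x_v\le1$. Clearly $x(F_j)\ge1$. Every $v\in F_j$ has $\rho(v)\le2\rho(s_j)$, so \eqref{eq:path} gives $\Gamma_G^\ell(F_j)\subseteq B^+(s_j)$. These sets are disjoint by construction.

\medskip\noindent
\emph{2. Algorithm~\ref{alg:main} is well defined.} If $X\subseteq E$ has projection $\bar X\subseteq S$, then $z(X)\le2x(\bar X)\le2\rk(\bar X)$. Also $z\le1$ and $z(E)=2k$. Hence $\widetilde M$ has rank $k$ and, by (F4), $\widehat M$ has rank $2k$ and $z\in P(\widehat M)$. So Theorem~\ref{thm:islands} applies.

Fix an outcome $\widehat C$. If an element had two partners in Line~6, these would lie in the same copy and have distance at most $2$ in $G$. That is impossible, since $\widehat C$ is stable in $H$. The elements $a_{j,i}$ exist because $\widehat C$ is good, and they are distinct because the islands are disjoint. So all pairs formed in Lines~6 and~7 are disjoint. By (F4), the vector $\frac12\one_{\widehat C}$ lies in $P(\widetilde M)$. It has sum exactly $1$ on every pair. By (F2), Line~8 can be carried out. All steps take polynomial time.

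\medskip\noindent
\emph{3. The output is as claimed.} A base of $\widetilde M$ contains at most one copy of each point and projects to a base $C$ of $M$. Hence every outcome is fair, and
\[
\Pr[v\in C]=\tfrac12z_{(v,1)}+\tfrac12z_{(v,2)}=x_v.
\]
Two elements of $\widehat C$ with adjacent projections lie in different copies, so they form a pair and only one of them is kept. Thus $C$ is stable in $G$, which is \eqref{eq:pack}.

For each $j$, at least one of $a_{j,1},a_{j,2}$ belongs to a pair. Both elements of that pair project into $\Gamma_G^\ell(F_j)$, and one of them is kept. So $C$ meets $B^+(s_j)$. For any $s\in S$ there is $j$ with $\rho(s_j)\le\rho(s)$ and $B^+(s)\cap B^+(s_j)\ne\emptyset$. Therefore
\[
d(s,C)\le(1+\eps/3)(\rho(s)+2\rho(s_j))\le(3+\eps)\rho(s),
\]
which is \eqref{eq:cover}.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Corollary~\ref{cor:opt}:}

\smallskip
Let $O_s=\{v:d(s,v)<D/2\}$. The marginals of any lottery over admissible summaries satisfy
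\begin{equation}\label{eq:lp}
x\in P(M),\qquad x(B(s,R_s))\ge1\ \text{ and }\ x(O_s)\le1\ \text{ for all }s\in S.
\end{equation}
Apply Theorem~\ref{thm:main} to any solution $x$ of \eqref{eq:lp}. We claim that every outcome $C$ is nearly admissible. The covering bound holds because $\rho(s)\le R_s$. Let $c,c'\in C$ be distinct. If $\rho(c)\ge D/8$, then $d(c,c')\ge\gamma\eps D/8$. Otherwise $(3+\eps)\rho(c)<D/2$, so every outcome meets $O_c$. The expected number of centers in $O_c$ is at most one, so every outcome has exactly one center there. Hence $d(c,c')\ge D/2$.

For (a), add the given constraints to \eqref{eq:lp}. For (b), maximize $w\cdot x$ subject to \eqref{eq:lp} and return the outcome of highest score.

For (c), define
\[
\operatorname{cost}(s,x)=\min\Big\{\sum_v a_v\,d(s,v)^p:\ 0\le a\le x,\ \sum_va_v=1\Big\}.
\]
This equals $d(s,C)^p$ when $x=\one_C$. Minimize $\sum_s\operatorname{cost}(s,x)$ subject to \eqref{eq:lp}, which is a linear program, and return the cheapest outcome. It suffices to show that $\mathbb E\,d(s,C)^p\le(12/(\gamma\eps))^p\operatorname{cost}(s,x)$ for every $s$.

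This is trivial if $\rho(s)=0$. Otherwise let $r=\gamma\eps\rho(s)/3$ and $X=B(s,r)$, so that $x(X)<1$. Any $u,v\in X$ satisfy $d(u,v)\le2r<\gamma\eps(\rho(s)-r)\le\gamma\eps\rho(u)$. So every outcome has at most one center in $X$. Since the marginals are exact, it has none with probability $1-x(X)$. Thus
\[
\mathbb E\,d(s,C)^p\le\sum_{v\in X}x_v\,d(s,v)^p+(1-x(X))(4\rho(s))^p.
\]
The minimum defining $\operatorname{cost}(s,x)$ uses the nearest points first, so
\[
\operatorname{cost}(s,x)\ge\sum_{v\in X}x_v\,d(s,v)^p+(1-x(X))\,r^p.
\]
The claim follows from $4\rho(s)/r=12/(\gamma\eps)$.\hfill$\square$

\bigskip\noindent
\textbf{Proof of Corollary~\ref{cor:both}:}

\smallskip
Compute a fair summary $C_1$ with $R:=\rad(C_1)\le3R^*$ \citep{chen}. Next set all $R_s=\infty$, and let $D$ be the largest pairwise distance for which \eqref{eq:lp} is feasible. Then $D\ge D^*$. Rounding a solution as in the previous proof, with $\eps=1$, gives a fair summary $C_2$ with $\sep(C_2)\ge\gamma D^*/8$.

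Let $\tau=\min\{\sep(C_2),\eps R/3\}$, and join distinct points at distance less than $\tau$. Apply Lemma~\ref{lem:repair} to the stable base $C_2$, with $h=0$, $C^*=C_1$ and the targets $\Gamma(t)$, $t\in C_1$. The result $C_3$ has $\sep(C_3)\ge\tau$ and $\rad(C_3)\le R+\tau\le(3+\eps)R^*$. Return whichever of $C_1$ and $C_3$ has the larger separation.

If $D^*\le4R$, then $\tau\ge\min\{\sep(C_2),\eps D^*/12\}$, as required. If $D^*>4R$, then the $k$ points of a summary with separation $D^*$ have distinct nearest centers in $C_1$. These make up all of $C_1$, so $\sep(C_1)\ge D^*-2R\ge D^*/2$.

For exact quotas, $C_1$ can be found in time $O(k|S|)$ \citep{jones}. To find $C_2$, first select $\min\{k,|S_i|\}$ points from each group with a positive quota by farthest-point traversal. This takes time $O(k|S|)$ and leaves at most $k^2$ points. They contain a fair summary of separation at least $D^*/5$ \citep{moumoulidou}. Computing $C_2$ on these points gives $\sep(C_2)\ge\gamma D^*/40$ in $\operatorname{poly}(k)$ operations. The repair involves only the points of $C_1\cup C_2$.\hfill$\square$

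\end{document}
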